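# Minimax Constants for Learning with Discrete Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nowak-Vila, Bach and Rudi proved that least squares learns any discrete loss at rate $\mathsf A\,n^{-1/4}$, with an explicit constant $\mathsf A$. They left the optimal dependence on the loss open.

We determine the optimal asymptotic constant in their model, up to logarithmic factors, for every discrete loss. It is a packing functional of the sets of tied decisions. For the eight multilabel and ranking losses that they study, we obtain the finite-sample minimax risk up to universal constants, and we show that a retuned least-squares estimator attains it.

## 1 Introduction

Multilabel and ranking problems have exponentially many outputs, so a learning rate says little unless its dependence on the loss is known. This raises two questions:

1. *How many examples does a given loss require, whatever the algorithm?*
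2. *Does a practical estimator succeed with that many?*

Existing answers are partial. (a) The quadratic surrogate (QS) is consistent for every discrete loss and has rate $n^{-1/4}$ when the regression function lies in a reproducing kernel Hilbert space (RKHS) [2, 3]. (b) Explicit constants were given in [4] and improved in [1], whose Remark 3.3 asks for the minimax dependence on the sample size and on the output space. (c) Faster rates are known under additional assumptions on the distribution [3, 5].

We keep the model of [1] and prove three results.

- For every loss, a geometric quantity $\mathsf S$ is the optimal constant in front of $n^{-1/4}$, up to logarithmic factors that do not depend on $n$ (Sec. 3.1).
- For every $n$, the QS estimator satisfies a bound in which the factor $\mathsf AQ$ of [1] is replaced by $\sqrt{\mathsf A\mathsf WQ}$. Here $Q$ is the RKHS radius and $\mathsf W\le\mathsf A$ (Sec. 3.2).
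- This bound is minimax optimal for the losses in Table 1. For instance, the sample complexity of the F-score on $m$ labels grows exactly as $m^2$, where [1] gives $m^4$ (Sec. 3.3).

## 2 Background

Let $\mathcal Y$ and $\mathcal Z$ be finite sets of labels and decisions. Fix a decomposition of the loss,
$$L(z,y)=\langle F_z,U_y\rangle+c(y),\qquad F_z,U_y\in\mathbb R^r.$$
The offset $c(y)$, which is constant in [1], does not affect excess risks. The risk of $f:\mathcal X\to\mathcal Z$ is $\mathcal E(f)=\mathbb EL(f(X),Y)$, and $f^\star$ minimizes it.

Let $\mathsf k$ be a measurable kernel on $\mathcal X$ with separable RKHS. We rescale so that $\mathsf k(x,x)\le1$ and $\max_{y,j}|U_{yj}|=1$. Let $\mathcal P(\mathsf k,Q)$ be the set of distributions for which each coordinate of $g^*(x)=\mathbb E[U_Y|X=x]$ has RKHS norm at most $Q$. Our $Q$ is thus the product $Q\kappa$ of [1].

Throughout, $c,C$ and the constants in $\lesssim,\gtrsim,\asymp$ are universal, and
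$$\varepsilon_n=(Q^2/n)^{1/4}.$$

### 2.1 The quadratic surrogate

Given $n$ independent examples with Gram matrix $K$, the QS estimator [2] is
$$\widehat f_n(x)\in\arg\min_z\sum_{i=1}^n\alpha_i(x)L(z,y_i),\qquad \alpha(x)=(K+n\lambda I)^{-1}(\mathsf k(x,x_i))_{i\le n}.$$

**Known guarantee.** Put $\|F\|_\infty=\max_z\|F_z\|$ and $\mathsf A=\sqrt r\,\|F\|_\infty$.

**Theorem 2.1** (Thm. 3.1 of [1]). *For $P\in\mathcal P(\mathsf k,Q)$ and $\lambda=n^{-1/2}$, with probability at least $1-8e^{-\tau}$,*
$$\mathcal E(\widehat f_n)-\mathcal E(f^\star)\le C\,\mathsf AQ\,\tau^2n^{-1/4}.$$

**Positioning of this work.** Thm. 2.1 is uniform over kernels, so the benchmark for it is
$$\mathcal M_n=\sup_{\mathcal X,\mathsf k}\ \inf_{\widehat f}\ \sup_{P\in\mathcal P(\mathsf k,Q)}\mathbb E\big[\mathcal E(\widehat f)-\mathcal E(f^\star)\big].$$
The infimum is over all estimators, including randomized ones. As in [1], the model depends on the chosen decomposition.

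| Loss | Order of $\mathsf A$ in [1] | Optimal order $\mathsf A^\star$ |
|---|---|---|
| 0-1 | $2^{m/2}$ | $2^{m/4}$ |
| Block 0-1, $b\ge2$ blocks | $b^{1/2}$ | $b^{1/4}$ |
| Hamming | $1$ | $1$ |
| F-score | $m$ | $m^{1/2}$ |
| Prec@$k$, $k\le m/2$ | $(m/k)^{1/2}$ | $\big(\frac mk\log\frac mk\big)^{1/4}$ |
| NDCG | $m/\log m$ | $m^{3/4}/\log^2m$ |
| Pairwise disagreement (PD) | $m$ | $m^{3/4}$ |
| Mean average precision (MAP) | $m\sqrt{\log m}$ | $\sqrt{m\log m}$ |

*Table 1: Constants for $m$ labels. The bound of [1] scales as $\mathsf AQn^{-1/4}$ and the minimax risk as $\mathsf A^\star\sqrt Q\,n^{-1/4}$. NDCG has the standard logarithmic discount, and its lowest grade has gain zero.*

## 3 Main Results

### 3.1 The optimal constant of a discrete loss

For a distribution $q$ on $\mathcal Y$, let $g_q$ and $\Sigma_q$ be the mean and covariance of $U_Y$. Define the gap of a decision and the set of optimal decisions by
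$$\Delta_q(z)=\langle F_z,g_q\rangle-\min_{z'}\langle F_{z'},g_q\rangle,\qquad T_q=\{z:\Delta_q(z)=0\}.$$
For $T\subseteq\mathcal Z$ and an $r\times r$ matrix $B$, let
$$\operatorname{pk}(T,B)=\max_{T'\subseteq T,\ |T'|\ge2}(\log|T'|)^{1/4}\min_{z\ne z'\in T'}\|B^\top(F_z-F_{z'})\|,$$
with value zero when $|T|=1$. Our constant is
$$\mathsf S=\inf_\Lambda\ \sup_q\ \operatorname{pk}\Big(T_q,\ \Lambda^{-1/2}\big(\Lambda^{1/2}\Sigma_q\Lambda^{1/2}\big)^{1/4}\Big),\tag{1}$$
where $\Lambda$ ranges over positive diagonal matrices of trace one.

The weights $\Lambda$ are dual to the $r$ norm constraints. The metric in (1) is given by the matrix geometric mean of $\Sigma_q$, which governs the variance, and $\Lambda^{-1}$, which governs the bias.

**Theorem 3.1** (Minimax constant). *Let $J_+=\log\log(e^e|\mathcal Z|)$. For every loss and every $Q>0$,*
$$\limsup_{n\to\infty}\ \mathcal M_n/\varepsilon_n\le C\,J_+^{5/4}\,\mathsf S.$$
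*If $\mathsf S>0$ and $Q\ge2\sqrt r$, then with $J_-=\min\{r,\log(e+r\mathsf A/\mathsf S)\}$,*
$$\liminf_{n\to\infty}\ \mathcal M_n/\varepsilon_n\ge c\,J_-^{-3/4}\,\mathsf S.$$

The proof is in Appendix A. For the upper bound, we start from the Bayes decision and repeatedly halve the information that it carries about the unknown distribution. Each halving costs about $\mathsf S\varepsilon_n$. After $O(J_+)$ steps, the decision can be computed from the data alone. For the lower bound, we perturb the tied distributions in (1) independently at about $\sqrt n$ inputs.

**Example 3.2** (Asymmetric costs). In binary classification, let the two errors cost $a\le1/2$ and $1-a$. Take $U_y=(y-a)/(1-a)$ and $F_z=-(1-a)z$. The only tie is at $q(1)=a$, so $\mathsf S\asymp a^{1/4}$. Both logarithmic factors are constants here. The optimal constant is therefore of order $a^{1/4}$, although $\mathsf A\asymp1$.

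### 3.2 A finite-sample bound for the QS estimator

With independent uniform signs $\epsilon_i$, define
$$\mathsf W=\sup_{N,\ y_1,\dots,y_N,\ \|\alpha\|\le1}\ \mathbb E\max_z\sum_{i=1}^N\epsilon_i\alpha_iL(z,y_i).$$
For any Hilbert space factorization $L(z,y)=\langle\varphi(z),\psi(y)\rangle+c(y)$, Cauchy–Schwarz gives
$$\mathsf W\le\max_z\|\varphi(z)\|\,\max_y\|\psi(y)\|.\tag{2}$$
In particular $\mathsf W\le\mathsf A$. Taking $N=1$ shows that $|L(z,y)-L(z',y)|\le2\mathsf W$, so we may assume $\mathsf W>0$.

**Theorem 3.3** (Statistical complexity of the QS). *Let $P\in\mathcal P(\mathsf k,Q)$.*

1. *For every $n$, the choice $\lambda=\mathsf W/(2\mathsf AQ\sqrt n)$ gives*
$$\mathbb E\big[\mathcal E(\widehat f_n)-\mathcal E(f^\star)\big]\le3\sqrt{\mathsf A\mathsf WQ}\;n^{-1/4}.$$
2. *If $n>3$ and $\lambda\ge9(\tau+\log n)/n$, then with probability at least $1-2e^{-\tau}$,*
$$\mathcal E(\widehat f_n)-\mathcal E(f^\star)\le3\mathsf AQ\sqrt\lambda+(1+\sqrt{2\tau})\,\mathsf W/\sqrt{n\lambda}.$$

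*Proof.* Put $t=n\lambda$, and define the bias and the noise by
$$b(x)=\sum_i\alpha_i(x)g^*(x_i)-g^*(x),\qquad\zeta(x)=\sum_i\alpha_i(x)\big(U_{y_i}-g^*(x_i)\big).$$
The decision $\widehat f_n(x)$ minimizes $\langle F_z,g^*(x)+b(x)+\zeta(x)\rangle$. Its gap is therefore at most
$$2\|F\|_\infty\|b(x)\|+\max_z\langle F_{f^\star(x)}-F_z,\zeta(x)\rangle.\tag{3}$$
Since $s/(s+t)^2\le1/(4t)$ for $s\ge0$, we have $\|\alpha(x)\|^2\le1/(4t)$. Given the inputs, symmetrization bounds the mean of the second term by $2\mathsf W\|\alpha(x)\|\le\mathsf W/\sqrt t$.

*Part 1.* Suppose first that $t\ge1$. Let $\bar K$ be the Gram matrix of the training inputs and the test input. Fit the noiseless values of $g_j^*$ at these $n+1$ points by ridge regression with penalty $t$. By the same scalar inequality, the residual vector has squared norm at most $tQ^2/4$.

The diagonal entries $h_i$ of $\bar K(\bar K+tI)^{-1}$ are at most $1/(1+t)\le1/2$. The $i$-th leave-one-out residual is the $i$-th residual divided by $1-h_i$. Exchangeability then gives $\mathbb Eb_j(X)^2\le tQ^2/n$. Hence the mean of (3) is at most
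$$2\mathsf AQ\sqrt{t/n}+\mathsf W/\sqrt t=2\mathsf W/\sqrt t=\sqrt{8\mathsf A\mathsf WQ}\,n^{-1/4}.$$
If $t<1$, this quantity exceeds $2\mathsf W$, which bounds every excess risk.

*Part 2.* Let $\mathcal C$ and $\widehat{\mathcal C}$ be the population and empirical second moment operators of the features. Lemma 3.6 of [9] gives $\|(\mathcal C+\lambda)^{1/2}(\widehat{\mathcal C}+\lambda)^{-1/2}\|^2\le2$ with probability $1-e^{-\tau}$, provided $9(\tau+\log n)/n\le\lambda\le\|\mathcal C\|$. On this event,
$$\|b_j\|_{L^2}=\|\mathcal C^{1/2}\lambda(\widehat{\mathcal C}+\lambda)^{-1}g_j^*\|\le\sqrt{2\lambda}\,Q.$$
If $\lambda>\|\mathcal C\|$, the same bound holds deterministically.

Changing $y_i$ changes the $X$-average of the second term of (3) by at most $4\mathsf W\,\mathbb E_X|\alpha_i(X)|$. The squares of these numbers sum to at most $4\mathsf W^2/t$. McDiarmid's inequality, applied given the training inputs, completes the proof. ∎

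### 3.3 Optimal constants for multilabel and ranking losses

**Theorem 3.4.** *Let $m\ge5$ and $Q\ge2$. For each loss in Table 1,*
$$\mathcal M_n\asymp\min\{1,\ \mathsf A^\star\sqrt Q\,n^{-1/4}\},$$
*and the estimator of Thm. 3.3(1) attains this order. This holds for all $n\ge1$, except that the lower bound for NDCG assumes $n\ge m^3Q^2$.*

Appendix B gives the decompositions and the proof. For small $\epsilon$, excess risk $\epsilon$ thus requires $\Theta((\mathsf A^\star)^4Q^2/\epsilon^4)$ examples. The bound from Thm. 2.1 is $O(\mathsf A^4Q^4/\epsilon^4)$.

**Remark 3.5** (Where the gain comes from). Retuning $\lambda$ in the usual analysis through the squared error would give Thm. 3.3(1) with $\|F\|_\infty\max_y\|U_y\|$ in place of $\mathsf W$. That suffices for six rows of Table 1, where the main novelty is the lower bound. It gives only $m^{3/4}$ for the F-score and $(m/k)^{1/2}$ for Prec@$k$.

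## 4 Computational Considerations

Thms. 3.3 and 3.4 change only the regularization parameter. Training and inference therefore have the costs listed in [1], including the hard inference problems noted there.

The estimator behind the upper bound of Thm. 3.1 comes from minimax duality. We claim neither that it is efficient nor that the QS estimator attains $\mathsf S$ for every loss.

## 5 Related Works & Discussion

**Rates for structured prediction.** The closest work is [1], from which we take the model and the list of losses. The faster rates of [3, 5] need capacity, smoothness or margin assumptions, which we do not make. Lower bounds for factor-graph predictors appear in [6], for a different class of distributions. For Gaussian linear optimization without inputs, [7] shows that the Gaussian width gives the minimax regret and that ties cause its leading $n^{-1/2}$ term. With inputs, the bias changes both the metric and the power of the entropy.

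**Origin of the tools.** Exchangeability arguments for ridge regression are developed in [8], and the reduction to a game on $n+1$ points goes back to [15]. Controlling Bayesian regret through information about the optimal action is due to [10]. Compression of that action appears in [11], and the combination with minimax duality in [12]. Gaussian couplings under an information constraint are studied in [14]. Posterior resampling in a Gaussian channel, through the Nishimori identity, is used in [13] to study Gaussian widths. The standard inequalities that we use by name are in [17, 18].

**Limitations.** Thm. 3.1 is asymptotic in $n$ and leaves a logarithmic gap. All our lower bounds concern the worst kernel, and a particular kernel can allow faster rates.

# Supplementary Material

## A The minimax constant of a general loss

This appendix proves Thm. 3.1. We relate packings to mutual information in A.1, prove the upper bound in A.2, and prove the lower bound in A.3.

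### A.1 Prerequisites

Let $\xi$ be a standard Gaussian vector in $\mathbb R^r$. A law with mean $u$ has divergence at least $\|u\|^2/2$ from the law of $\xi$. Together with Jensen's inequality, this gives, for every $Z$ coupled with $\xi$,
$$\mathbb E\|\mathbb E[\xi|Z]\|^2\le\min\{r,\ 2I(Z;\xi)\}.\tag{4}$$
Let $\omega(T,B)$ be the least nonnegative number such that
$$\mathbb E\langle F_Z,B\xi\rangle\le\omega(T,B)\,I(Z;\xi)^{1/4}$$
for all $T$-valued $Z$ coupled with $\xi$. By symmetry, the same bound holds for $-\mathbb E\langle F_Z,B\xi\rangle$.

**Lemma A.1.** $\omega(T,B)\asymp\operatorname{pk}(T,B)$.

*Proof.* Write $v_z=B^\top F_z$ and $s=\operatorname{pk}(T,B)$. If $s=0$, the $v_z$ coincide and $\omega=0$. Otherwise let $T'$ attain $s$, and let $Z$ maximize $\langle v_z,\xi\rangle$ over $T'$. Then $I(Z;\xi)\le\log|T'|$, so Sudakov's inequality gives $\omega\gtrsim s$.

Conversely, take a coupling with information $I>0$ and put $\delta=sI^{-1/4}$. Every $u$-separated set of the $v_z$ has log-cardinality at most $(s/u)^4$. Round $v_Z$ to a maximal $\delta$-separated set. Dudley's inequality for this set, and (4) for the rounding error, give
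$$\mathbb E\langle v_Z,\xi\rangle\le C\int_0^\infty\frac{s^2\,du}{\max(u,\delta)^2}+\delta\sqrt{2I}\lesssim sI^{1/4}.\qquad∎$$

**Weighted coordinates.** Given $\Lambda$, replace $(F_z,U_y)$ by $(\Lambda^{-1/2}F_z,\Lambda^{1/2}U_y)$. The loss is unchanged. In these coordinates $\|U_y\|\le1$ and $\Sigma_q\preceq I$, and the squared RKHS norms of the coordinates of $g^*$ sum to at most $Q^2$. The supremum in (1) becomes
$$\mathsf S_\Lambda=\sup_q\operatorname{pk}(T_q,\Sigma_q^{1/4}).$$

### A.2 Upper bound

Fix $\Lambda$ and use weighted coordinates. Write $h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, so that $h^2(p,q)\le\min\{2,\mathrm{KL}(p\|q)\}$.

The next lemma is the only place where the kernel is used. It shows that a decision carrying little information about a typical label barely shifts the conditional mean at its own input. The shift is measured in the local metric of (1).

**Lemma A.2** (Splitting a posterior shift). *Let $(\phi_x)_{x\in R}$ be finitely many vectors of norm at most one, and let $\operatorname{avg}$ denote the uniform average over $R$. Let $G$, $(q_x)$ and $(Z_x)$ be jointly random, where $G$ is a matrix with $\|G\|_{\rm F}\le Q$ and $g_{q_x}=G\phi_x$. For $\eta\in(0,1]$, put*
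$$\bar q_x=\mathbb Eq_x,\qquad B_x=(\Sigma_{\bar q_x}+\eta I)^{1/4},\qquad h_x=\operatorname{avg}_{x'}h^2\big(\mathbb E[q_{x'}|Z_x],\bar q_{x'}\big),$$
*and $\bar h=\operatorname{avg}_x\mathbb Eh_x$. For every $\mu>0$ there are functions $\theta_x,\theta_x'$ of $Z_x$ such that $\mathbb E[g_{q_x}|Z_x]=g_{\bar q_x}+\theta_x+\theta'_x$ and*
$$\operatorname{avg}_x\mathbb E\|B_x^{-1}\theta_x\|^2\le16\mu Q^2+\frac{64\bar h}\mu,\qquad\operatorname{avg}_x\mathbb E\|\theta'_x\|\le\frac{8\bar h}{\eta\mu}.$$

*Proof.* Give matrices the Frobenius inner product. Let $\Phi_x$ be the contraction $V\mapsto V\phi_x$, and set
$$V=G-\mathbb EG,\quad V_x=\mathbb E[V|Z_x],\quad N_x=B_x^4,\quad H=\operatorname{avg}_x\Phi_x^*N_x^{-1}\Phi_x.$$
The shift to be split is $\Phi_xV_x$.

For $p=\mathbb E[q_{x'}|Z_x]$ and $q=\bar q_{x'}$, we have $\Phi_{x'}V_x=\sum_y(p_y-q_y)(U_y-g_q)$. The identity
$$p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$$
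writes this vector as $d_{x'}+e_{x'}$. Cauchy–Schwarz gives $\|N_{x'}^{-1/2}d_{x'}\|^2\le4h^2(p,q)$, and $\|e_{x'}\|\le2h^2(p,q)$. For every matrix $V'$,
$$\langle V',\operatorname{avg}_{x'}\Phi_{x'}^*N_{x'}^{-1}d_{x'}\rangle\le2\sqrt{h_x}\,\|H^{1/2}V'\|.$$
Consequently
$$HV_x=H^{1/2}u_x+w_x,\qquad\|u_x\|^2\le4h_x,\qquad\|w_x\|\le2h_x/\eta.$$

For $a\ge0$, put $\sigma_a=2^{1-a}$ and $\mu_a=\mu/\sigma_a$. Let $P_{xa}$ be the spectral projection of $N_x$ for the interval $(\sigma_a^2/4,\sigma_a^2]$. Finitely many of these are nonzero, and they sum to $I$. Define
$$\theta_x=\sum_aP_{xa}\Phi_x(H+\mu_a)^{-1}(\mu_aV_x+H^{1/2}u_x),\qquad\theta'_x=\sum_aP_{xa}\Phi_x(H+\mu_a)^{-1}w_x.$$
Their sum is $\Phi_xV_x$. Since $\sum_a\mu_a^{-1}=4/\mu$, the bound on $\theta'_x$ follows.

Because $(\mu_a)$ is dyadic, $\sum_a\min(\mu_a/s,s/\mu_a)\le4$ for all $s>0$. Thus
$$\sum_a\mu_aH(H+\mu_a)^{-2}\preceq4I.\tag{5}$$
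Orthogonality of the projections gives
$$\|B_x^{-1}\theta_x\|^2\le\sum_a\frac4{\sigma_a}\|P_{xa}\Phi_x\mu_a(H+\mu_a)^{-1}V_x\|^2+\sum_a\frac4{\sigma_a}\|(H+\mu_a)^{-1}H^{1/2}u_x\|^2.$$
By (5), the second sum is at most $16\|u_x\|^2/\mu\le64h_x/\mu$.

In the expectation of the first sum, Jensen's inequality lets us replace $V_x$ by $V$. Also, $P_{xa}\preceq\sigma_a^2N_x^{-1}$ implies $\operatorname{avg}_x\Phi_x^*P_{xa}\Phi_x\preceq\sigma_a^2H$. The averaged expectation is therefore at most
$$4\mu\,\mathbb E\Big\langle V,\sum_a\mu_aH(H+\mu_a)^{-2}V\Big\rangle\le16\mu Q^2.\qquad∎$$

*Proof of the upper bound in Thm. 3.1.*

**Step 1: near ties.** Fix $\epsilon>0$ and let $T_q^\eta=\{z:\Delta_q(z)\le\eta\}$. For some $\eta\in(0,1]$,
$$\operatorname{pk}\big(T_q^\eta,(\Sigma_q+\eta I)^{1/4}\big)\le\mathsf S_\Lambda+\epsilon\quad\text{for all }q.$$
Otherwise, take violations with $\eta_i\to0$ and $q_i\to q$. Eventually $T_{q_i}^{\eta_i}\subseteq T_q$. This is a contradiction, since $\operatorname{pk}$ is monotone in $T$ and continuous in $B$.

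Fix such an $\eta$. By Lemma A.1, $\Omega=C(\mathsf S_\Lambda+\epsilon)$ bounds both $\omega$ and the diameter of each $T_q^\eta$ in its metric. Below, constants in $O(\cdot)$ may depend on the decomposition, $\Lambda$, $\eta$ and $Q$, but on nothing else.

**Step 2: a finite game.** Fix $n+1$ points with Gram matrix $K$. Nature chooses label distributions $\mathbf q=(q_x)$ such that, in the original coordinates, each vector $v=([g_{q_x}]_j)_x$ satisfies $vv^\top\preceq Q^2K$. This says exactly that $v$ has an interpolant of norm at most $Q$. It provides $\phi_x$ and $G$ as in Lemma A.2.

The points are put in uniformly random order $X_1,\dots,X_{n+1}$ and receive independent labels $Y_i\sim q_{X_i}$. The player sees the order and the first $n$ labels, chooses $z$, and pays $\Delta_{q_X}(z)$, where $X=X_{n+1}$.

A bound on the value of this game, uniform in $K$, also bounds $\mathcal M_n$. Indeed, we can assign the training and test inputs to $n+1$ slots at random and condition on the contents of the slots. The randomized rules meeting the bound form a semialgebraic family indexed by $K$. Such a family has a semialgebraic, hence measurable, selection [16, Ch. 6].

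There are finitely many deterministic rules. By the minimax theorem, it suffices to bound the Bayes cost under an arbitrary finitely supported prior on $\mathbf q$.

**Step 3: benchmarks.** Let $\mathcal F_i=(X_j,Y_j)_{j\le i}$, and let $R_i$ be the set of remaining points. A *benchmark at time $i$* is a family of random decisions $(Z_x)_{x\in R_i}$ that is independent of the remaining order and labels given $(\mathbf q,\mathcal F_i)$. Its *cost* is $\mathbb E\Delta_{q_X}(Z_X)$, and its *information* is $I(Z_X;\mathbf q\mid\mathcal F_i,X)$.

Let $J\lesssim J_+$ be the least positive integer with $2^{J-1}\ge\log|\mathcal Z|$, and put $n_0=\lfloor n/(2J)\rfloor$. The optimal decisions form a benchmark at time zero, with cost zero and information at most $2^{J-1}$.

Suppose that a benchmark at time $i_0\le n/2-n_0$ has information at most $\beta\in[1,2^{J-1}]$. The chain rule and data processing give an $i\in[i_0,i_0+n_0)$ with
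$$I(Z_X;Y_{i+1}\mid\mathcal F_i,X,X_{i+1})\le\beta/n_0.$$
Given $\mathcal F_i$, the pair $(X,X_{i+1})$ is uniform among distinct pairs in $R_i$ and is independent of $(\mathbf q,(Z_x))$. Apply Lemma A.2 conditionally on $\mathcal F_i$, with $R=R_i$. Use $h^2\le\mathrm{KL}$ when $x'\neq x$, and $h^2\le2$ when $x'=x$. This gives
$$\mathbb E\bar h\le\beta/n_0+4/n\le\iota:=3\beta/n_0.$$
Choose $\mu=2\sqrt\iota/Q$. After averaging over the history,
$$\mathbb E\|B_X^{-1}\theta_X\|^2\le D:=64Q\sqrt\iota,\qquad\mathbb E\|\theta'_X\|=O(n^{-1/2}).\tag{6}$$

**Step 4: halving the information.** Condition on $\mathcal F_i$ and $X=x$, drop the index $x$, and write $\bar g=g_{\bar q}$. Fix $z_0\in T_{\bar q}$. Let $\pi(z)=z$ on $T^\eta_{\bar q}$, and $\pi(z)=z_0$ elsewhere. Then
$$\langle F_{\pi(Z)}-F_Z,\bar g+\theta\rangle\le\big(2\|F\|_\infty\|\theta\|-\eta\big)_+\le\|F\|_\infty^2\|\theta\|^2/\eta.\tag{7}$$
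By (6), the overall mean of the right side is $O(n^{-1/2})$.

Put $s^2=D/\beta$ and $\Xi=\theta+sB\xi$, with a fresh Gaussian $\xi$. Draw $Z^\circ$ from the conditional law of $Z$ given $\Xi$, using fresh randomness, and set $Z'=\pi(Z^\circ)$. Doing this for each $x\in R_i$ defines a benchmark at time $i$.

By data processing, both $I(Z';\mathbf q)$ and $I(Z';\xi)$ are at most
$$I(Z^\circ;\Xi)=I(Z;\Xi)\le\frac{\mathbb E\|B^{-1}\theta\|^2}{2s^2}.$$
The last step compares each $\mathcal N(\theta,s^2B^2)$ with $\mathcal N(0,s^2B^2)$. By (6), the overall mean of this bound is at most $\beta/2$.

The pairs $(Z^\circ,\Xi)$ and $(Z,\Xi)$ have the same law, and $\xi$ is independent of $Z$. Hence
$$\mathbb E\langle F_{Z'},\bar g+\theta\rangle=\mathbb E\langle F_{\pi(Z)},\bar g+\theta\rangle-s\,\mathbb E\langle F_{Z'},B\xi\rangle.\tag{8}$$
Given $Z$, the decision $Z'$ is independent of $\mathbf q$. The change in cost is therefore $\mathbb E\langle F_{Z'}-F_Z,\bar g+\theta+\theta'\rangle$. Combine (6), (7), (8) and the definition of $\omega$, and then average using Jensen's inequality. The cost increases by at most
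$$\Omega s\beta^{1/4}+O(n^{-1/2})=8\Omega\,(3Q^2/n_0)^{1/4}+O(n^{-1/2}).\tag{9}$$

**Step 5: conclusion.** After $J-1$ halvings, the information is at most one. Apply Step 3 once more with $\beta=1$, and output $z_0$, which depends only on observed data. We have
$$\langle F_{z_0}-F_{\pi(Z)},\bar g+\theta\rangle\le\Omega\|B^{-1}\theta\|.$$
By (6) and (7), this last replacement also costs at most (9). Summing the $J$ costs gives
$$\mathcal M_n\le CJ^{5/4}(\mathsf S_\Lambda+\epsilon)\varepsilon_n+O(n^{-1/2}).$$
Divide by $\varepsilon_n$, let $n\to\infty$ and then $\epsilon\to0$, and take the infimum over $\Lambda$. ∎

### A.3 Lower bound

**Step 1: one spectral band.** Fix $\Lambda\succeq I/(2r)$ and use weighted coordinates, in which $\|F_z\|\le\sqrt2\,\mathsf A$. By Lemma A.1, some $q$ has $\omega(T_q,\Sigma_q^{1/4})\ge c_1\mathsf S$.

Split the spectrum of $\Sigma_q$ into bands $(\sigma^2/4,\sigma^2]$ with $\sigma=1,\frac12,\frac14,\dots$. By (4), eigenvalues at most $\rho$ contribute at most $\sqrt2\,\mathsf A(2r\rho)^{1/4}$ to $\omega$. For $\rho=c(\mathsf S/\mathsf A)^4/r$, this is at most $c_1\mathsf S/2$. At most $CJ_-$ nonempty bands remain. Call their projections $P_a$.

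The vectors $P_a\xi$ are independent, so $\sum_aI(Z;P_a\xi)\le I(Z;\xi)$. Resampling $(I-P_a)\xi$ shows that
$$\mathbb E\langle F_Z,\Sigma_q^{1/4}P_a\xi\rangle\le\omega(T_q,\Sigma_q^{1/4}P_a)\,I(Z;P_a\xi)^{1/4}.$$
Summing and applying Hölder's inequality, we find a band $(\sigma^2/4,\sigma^2]$ for which $B=\Sigma_q^{1/4}P_a$ satisfies
$$\omega_*:=\omega(T_q,B)\gtrsim\mathsf S/J_-^{3/4}.$$

**Step 2: one hard input.** Choose a coupling with $Z\in T_q$, $\beta=I(Z;\xi)>0$ and $\mathbb E\langle F_Z,B\xi\rangle\ge\frac34\omega_*\beta^{1/4}$. Put
$$u_z=\mathbb E[\xi|Z=z],\qquad t=\frac{\sigma\sqrt{\beta n}}Q,\qquad\tau^2=\frac\sigma{64t},$$
and, with $\Sigma_q^+$ the pseudoinverse,
$$q_z(y)=q(y)\big(1-\tau\langle\Sigma_q^+Bu_z,U_y-g_q\rangle\big).$$
For large $n$, each $q_z$ is a distribution with mean $g_q-\tau Bu_z$. By (4),
$$\mathbb E\,\mathrm{KL}(q_Z\|q)\le\mathbb E\,\chi^2(q_Z\|q)\le\frac{2\tau^2}\sigma\,\mathbb E\|u_Z\|^2\le\frac\beta{16t}.$$

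Give the label law $q_Z$ to an input of mass at most $t/n$, independently of all other inputs. Any estimator's decision $\widehat Z$ at this input satisfies $I(\widehat Z;\xi)\le I(\text{data};Z)\le\beta/16$.

For large $n$, under every $q_z$, all decisions in $T_q$ beat all decisions outside it. We may thus assume $\widehat Z\in T_q$. Since $\widehat Z$ and $\xi$ are independent given $Z$,
$$\mathbb E\Delta_{q_Z}(\widehat Z)\ge\tau\,\mathbb E\langle F_Z-F_{\widehat Z},B\xi\rangle\ge\Big(\frac34-\frac12\Big)\tau\omega_*\beta^{1/4}=\frac{\omega_*\varepsilon_n}{32}.\tag{10}$$

In the original coordinates, the mean is perturbed by $\theta=-\tau\Lambda^{-1/2}Bu_Z$. Define the *cost vector* of this construction by $v_j=n\,\mathbb E\theta_j^2/(tQ^2)$. It does not depend on $n$, and
$$\sum_j\Lambda_{jj}v_j=\frac{\mathbb E\|Bu_Z\|^2}{64\sigma\beta}\le\frac1{32}.$$

**Step 3: meeting all the norm constraints.** Return to the original coordinates. For any probability vector $w$, the choice $\Lambda=(\operatorname{diag}w+I/r)/2$ gives a cost vector with $\langle w,v\rangle\le1/16$. No hyperplane can therefore separate the convex hull of the cost vectors from the open set $\{v:\max_jv_j<1/8\}$. Hence there are finitely many constructions, with weights $p_a>0$ summing to one, such that $\sum_ap_av_{aj}<1/8$ for all $j$.

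For construction $a$, spread mass $p_a$ uniformly over $\lceil np_a/t_a\rceil$ inputs, each with an independent copy of $(Z,\xi)$. By (10), every estimator has Bayes excess risk at least $c\,\mathsf S\varepsilon_n/J_-^{3/4}$.

Let $g_x^0\in[-1,1]^r$ be the unperturbed mean at $x$, and take
$$\mathsf k(x,x')=\frac{\langle g^0_x,g^0_{x'}\rangle}{2r}+\frac{1(x=x')}2.$$
Then $\|g_j^*\|^2\le2r+2\sum_x\theta_{xj}^2$. The last sum has mean at most $Q^2/8+o(1)$. It has $O(\sqrt n)$ independent terms of size $O(n^{-1/2})$, so its variance is $O(n^{-1/2})$.

Since $2r\le Q^2/2$, Chebyshev's inequality shows that $P\in\mathcal P(\mathsf k,Q)$ with prior probability $1-O(n^{-1/2})$. The loss is bounded, so the exceptional event contributes $o(\varepsilon_n)$ to the Bayes risk. This completes the proof of Thm. 3.1. ∎

## B Multilabel and ranking losses

This appendix proves Thm. 3.4. All the losses take values in $[0,1]$, so the upper bounds follow from Thm. 3.3 once $\sqrt{\mathsf A\mathsf W}\lesssim\mathsf A^\star$ is checked. We use the label embeddings of [1], normalized as in Sec. 2. The *score* is one minus the loss.

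### B.1 A lower bound of Assouad type

Fix $p\in[1/2,2/3]$ and label distributions $q^\pm_{ai}$, for $a\in[M]$ and $i\in[d]$. For $s\in\{\pm1\}^d$ and $0<\delta\le1/12$, let
$$q_{a,s}=\frac1d\sum_{i=1}^d\big[(p+\delta s_i)q^+_{ai}+(1-p-\delta s_i)q^-_{ai}\big].$$

**Lemma B.1.** *Suppose that:*

1. *$M=1$, or $\|U_y\|\le1$ for all $y$.*
2. *For some $v\in(0,4]$ and all $j$, $\ \sum_a\big(\frac1d\sum_i|[g_{q^+_{ai}}-g_{q^-_{ai}}]_j|\big)^2\le v$.*
3. *For each $a$ and $\delta$, some map $\widehat s:\mathcal Z\to\{\pm1\}^d$ satisfies $\Delta_{q_{a,s}}(z)\ge\delta\Psi(e)$ for all $z,s$. Here $e$ is the fraction of indices with $\widehat s_i(z)\ne s_i$, and $\Psi$ is a fixed convex nondecreasing function with $\Psi(1/4)>0$.*

*Then, for $Q\ge2$,*
$$\mathcal M_n\gtrsim\Psi(1/4)\min\{1,(Md/v)^{1/4}\varepsilon_n\}.$$

*Proof.* Take $\delta^4=\min\{12^{-4},MdQ^2/(352nv)\}$ and $N=\lceil44n\delta^2/(Md)\rceil$. Use $N$ inputs for each $a$, all $MN$ of them equally likely. Give each input a label law $q_{a,s}$ with its own uniform $s$.

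Let $g_x^0$ be the mean at $\delta=0$. Put $\mathsf k_0=1$ if $M=1$, and $\mathsf k_0(x,x')=\langle g^0_x,g^0_{x'}\rangle$ otherwise. For the kernel $\mathsf k=(\mathsf k_0+1(x=x'))/2$,
$$\|g_j^*\|^2\le2+2N\delta^2v\le3+Q^2/4\le Q^2.$$
Flipping one sign changes the label law by at most $22\delta^2/d$ in KL divergence. It therefore changes the law of the sample by at most $22n\delta^2/(MNd)\le1/2$. By Pinsker's inequality, each sign is misidentified with probability at least $1/4$. Jensen's inequality gives expected excess risk at least $\delta\Psi(1/4)$. ∎

When $d=1$, let $\widehat s(z)$ be the sign under which $z$ has the smaller gap. If the two gaps of every $z$ sum to at least $c\delta$, condition 3 holds with $\Psi(e)=ce/2$. Unless stated otherwise, $p=1/2$.

### B.2 Analysis of the losses

#### 0-1 and block 0-1

The 0-1 loss is the case $b=2^m$. The vectors $U_y$ and $-F_z$ are block indicators.

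- **Upper bound.** We have $\mathsf A=\sqrt b$, and $\mathsf W\le1$ by (2).
- **Lower bound.** Form $M=\lfloor b/2\rfloor$ disjoint pairs of blocks. Let $d=1$, and let $q_a^\pm$ be point masses in the two blocks of pair $a$. Then $v=1$, and the two gaps sum to at least $2\delta$.

#### Hamming

Here $U_y=2y-\mathbf 1$ and $F_z=-(2z-\mathbf 1)/(2m)$.

- **Upper bound.** We have $\mathsf W\le\mathsf A=1/2$.
- **Lower bound.** Take $M=d=1$, with point masses at $\mathbf 0$ and $\mathbf 1$. Then $v=4$, and the two gaps sum to $2\delta$.

#### F-score

The coordinates are $U_{y,jl}=1(j\in y,|y|=l)$ and $F_{z,jl}=-2z_j/(|z|+l)$ for $j,l\in[m]$. One more coordinate has $U_y=1(y=\emptyset)$ and $F_z=-1(z=\emptyset)$.

- **Upper bound.** Since $\|F_z\|\le2$, we have $\mathsf A\lesssim m$. For $z\ne\emptyset$, the functions $u\mapsto\sqrt2\,e^{-u|z|}z$ are unit vectors of $L^2(\mathbb R_+;\mathbb R^m)$, and their inner products are the F-scores. Represent $\emptyset$ by an additional orthogonal unit vector. Then (2) gives $\mathsf W\le1$.

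- **Lower bound.** Take $M=d=1$ and disjoint sets $A^\pm$ of size $a=\lfloor m/2\rfloor$. Under $q^\pm$, draw $l$ uniformly from $[a]$, and then draw a uniform $l$-subset of $A^\pm$. Condition 2 holds with $v=a^{-2}$. Put
$$h(u)=\mathbb E\frac{2l}{a(u+l)},\qquad p=\frac{h(2a)}{h(a)}\in[1/2,2/3].$$
At $\delta=0$, the score of $z$ is $\big(p|z\cap A^+|+(1-p)|z\cap A^-|\big)h(|z|)$. Both $A^+$ and $A^+\cup A^-$ score $ah(2a)$.

  This value is optimal. For $|z|\le a$, use that $uh(u)$ increases. For $|z|\ge2a$, use that $h$ decreases. For $u=|z|\in[a,2a]$, the score is at most $(pa+(1-p)(u-a))h(u)$. The function $1/h$ is concave, being a weighted harmonic mean of affine functions, so this expression is at most its common endpoint value.

  Hence the scores of any $z$ under the two signs sum to at most $2ah(2a)$. The set $A^+$ scores $ah(2a)+\delta ah(a)$ under the plus sign, and $A^+\cup A^-$ scores $ah(2a)$ under the minus sign. The two gaps thus sum to at least $\delta ah(a)\ge\delta/2$.

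#### Prec@k

Here $U_y=y$ and $F_z=-z/k$, so $\mathsf A=\sqrt{m/k}$.

- **Upper bound.** The variables $\zeta_j=-\sum_i\epsilon_i\alpha_i[y_i]_j$ are 1-subgaussian. If $\bar\zeta$ is the average of the $k$ largest, then $e^{u\mathbb E\bar\zeta}\le\frac1k\sum_j\mathbb Ee^{u\zeta_j}\le\frac mke^{u^2/2}$. Optimizing over $u>0$ gives $\mathsf W\le\sqrt{2\log(m/k)}$.

- **Lower bound.** Put $u=\log(m/2k)$. If $u<4$, apply Lemma B.1 with $M=d=v=1$ and point masses at two disjoint $k$-sets. The two gaps sum to at least $2\delta$.

  If $u\ge4$, set
$$\delta^4=\min\Big\{4^{-4},\frac{Q^2um}{128nk}\Big\},\qquad N=\lceil16n\delta^2/u\rceil.$$
Use $N$ equally likely inputs. For $x=1,\dots,N$ in turn, draw a uniform $k$-set $S_x$ among the labels used fewer than $\lceil2Nk/m\rceil$ times so far. At least $m/2$ labels are always available. At $x$, let the coordinates of $Y$ be independent with means $\frac12+\delta1(j\in S_x)$. For the kernel $(1+1(x=x'))/2$,
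$$\|g_j^*\|^2\le\tfrac12+2\delta^2\lceil2Nk/m\rceil\le1+Q^2/2\le Q^2.$$
Let $I_x=I(S_x;\text{data}\mid S_1,\dots,S_{x-1})$. The chain rule, and comparison with uniform labels, give $\sum_xI_x\le4nk\delta^2\le Nku/4$.

  Given the earlier sets, Hoeffding's comparison with sampling with replacement gives $\mathbb Ee^{u|z\cap S_x|}\le(1+2ke^u/m)^k\le e^k$ for each fixed $z$. The variational formula for relative entropy then yields
$$u\,\mathbb E|\widehat f(x)\cap S_x|\le I_x+k.$$
The average overlap is thus at most $k/2$. The gap of $z$ is $\delta(1-|z\cap S_x|/k)$, so $\mathcal M_n\ge\delta/2$.

#### NDCG and PD

Let $\sigma(j)$ be the position of item $j$, with position one the best. For NDCG, let $D_u=1/\log_2(1+u)$. The vector $U_y$ lists the gains divided by the ideal discounted gain, and $F_{\sigma,j}=D_m-D_{\sigma(j)}$. For PD, the labels are binary and the coordinates $j<l$ are
$$U_{y,jl}=\frac{(m-1)(y_j-y_l)}{|y|(m-|y|)},\qquad F_{\sigma,jl}=\frac{\operatorname{sign}(\sigma(j)-\sigma(l))}{2(m-1)}.$$
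Here and for MAP, we set $U_y=0$ when the normalizer vanishes.

- **Upper bound.** For PD, $\mathsf A=m/4$, $\|F_\sigma\|\le1$ and $\|U_y\|^2\le m$. Thus $\mathsf W\le\sqrt m$.

  For NDCG, the $j$-th largest entry of $U_y$ is at most $1/(jD_j)$, so $\|U_y\|\lesssim1$. We have $D_u-D_m\le1$ for all $u$, and $D_u-D_m\lesssim\log(2m/u)/\log^2m$ for $u>\sqrt m$. Summing squares gives $\|F_\sigma\|\lesssim\sqrt m/\log^2m$. Hence $\mathsf A\lesssim m/\log^2m$ and $\mathsf W\lesssim\sqrt m/\log^2m$.

- **Lower bound.** Take $M=1$ and $d=\lfloor m/2\rfloor$. Under $q_i^+$ only item $2i-1$ is relevant, and under $q_i^-$ only item $2i$. Condition 2 holds with $v=4/d^2$. When $j$ alone is relevant, the score is $D_{\sigma(j)}$, where for PD we put $D_u=(m-u)/(m-1)$. Let $\nu=\min_{u<m}(D_u-D_{u+1})$.

  Call the likelier item of each pair *heavy*. The expected score is
$$\frac{1/2-\delta}d\sum_{j\le2d}D_{\sigma(j)}+\frac{2\delta}d\sum_{j\text{ heavy}}D_{\sigma(j)}.$$
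Listing the heavy items and then the light ones maximizes both sums. Let $\widehat s_i$ record which item of pair $i$ comes first. If $w$ heavy items miss the top $d$ positions, the second sum falls short by at least $\nu w^2$.

  Each wrongly ordered pair has its light item in the top $d$ or its heavy item outside, so $ed\le2w$. Condition 3 therefore holds with $\Psi(e)=d\nu e^2/2$, and
$$\mathcal M_n\gtrsim m\nu\min\{1,m^{3/4}\varepsilon_n\}.$$
Finally, $m\nu\asymp1$ for PD and $m\nu\asymp\log^{-2}m$ for NDCG.

#### MAP

For $j\ge l$, the coordinates are $U_{y,jl}=y_jy_l/|y|$ and $F_{\sigma,jl}=-1/\max(\sigma(j),\sigma(l))$.

- **Upper bound.** We have $\|U_y\|\le1$ and $\|F_\sigma\|^2=\sum_{u\le m}1/u$. Hence $\mathsf A\lesssim m\sqrt{\log m}$ and $\mathsf W\lesssim\sqrt{\log m}$.

- **Lower bound.** We perturb correlations at about $\log m$ scales while keeping the marginals fixed.

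  *Construction.* Let $\rho\ge m/2$ be the largest prime at most $m$, and identify $\rho$ of the items with $\mathbb F_\rho$. Choose as many disjoint sets $C_1,\dots,C_d\subseteq\mathbb F_\rho$ of sizes $4b_i$, with $b_i=2^{20(i-1)}$, as will fit. Then $d\asymp\log m$. Split each $C_i$ into four equal blocks, numbered $1$ to $4$. Let $q_i^+$ be uniform on the block unions $\{12,34\}$, and $q_i^-$ uniform on $\{13,24\}$. The $M=\rho(\rho-1)$ families are the images of this one under the affine bijections of $\mathbb F_\rho$.

  *Condition 2.* The means under $q_i^\pm$ agree on the diagonal coordinates. Off the diagonal they differ by at most $1/(4b_i)$, and only on pairs inside $C_i$. A given pair lies inside the image of $C_i$ for at most $(4b_i)^2$ affine maps. We can therefore take $v=1/d$, so that $Md/v\asymp m^2\log^2m$. By symmetry, it remains to check condition 3 for the original family.

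  *One scale.* Write $b=b_i$. Suppose that a ranking places $C_i$ at positions $p_1<\dots<p_{4b}$. Put $w_u=1/p_u-1/p_{u+1}$, with $1/p_{4b+1}=0$. Let $c_1,\dots,c_4$ be the block counts among the first $u$ items of $C_i$, and set
$$X_u^+=c_1+c_2-c_3-c_4,\qquad X^-_u=c_1+c_3-c_2-c_4.$$
Summation by parts gives the expected scores under $q_i^\pm$:
$$V_i^\pm=\frac1{16b}\sum_uw_u\big(u^2+2u+(X_u^\pm)^2\big).$$
With $u'=\min(u,4b-u)$, we have $|X_u^\pm|\le u'$ and $|X_u^+|+|X_u^-|\le2b$. The block order $1234$ attains $|X_u^+|=u'$ and $|X_u^-|=\min(u',2b-u')$ for every $u$. It thus maximizes both $V_i^+$ and $V_i^++V_i^-$ for the given positions. The order $1324$ does the same for the minus sign.

  When these positions are $1,\dots,4b$, let $\alpha_i$ and $\beta_i$ be the resulting scores under the favored and the other distribution. Keeping only the terms $b<u\le2b$,
$$\alpha_i-\beta_i\ge\frac1{16b}\sum_{u=b+1}^{2b}\frac{4b(u-b)}{u(u+1)}\ge\frac1{32}.$$

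  *All scales.* List $C_1,\dots,C_d$ consecutively, each in the order favored by $s_i$. This delays $C_i$ by $o\le4b_i/(2^{20}-1)$ positions. The delay lowers each of its scores by at most
$$\frac1{2b_i}\sum_{l\le2b_i}\frac o{o+l}\le\sqrt{\frac o{2b_i}}\le\frac1{512}.$$
Now take any ranking $z$, and let $\widehat s_i(z)$ select the larger of $V_i^\pm$. Obtain $z'$ by reordering each $C_i$, within its own positions, in the order favored by $s_i$. Call the resulting two scores $\alpha_i'\le\alpha_i$ and $\beta'_i\le\beta_i$.

  Passing from $z$ to $z'$ lowers the expected score at no scale. At a scale with a wrong sign, the favored score of $z$ is at most $(\alpha'_i+\beta_i')/2$, so the gain is at least $\delta(\alpha'_i-\beta_i')/d\ge\delta(\alpha_i'-\beta_i)/d$.

  Comparison with the consecutive ranking shows that the gap of $z'$ is at least $\frac1{2d}\sum_i(\alpha_i-\alpha'_i)-\frac1{512}$. Since that gap is nonnegative, it is also at least $2\delta$ times this quantity. Adding the gain from $z$ to $z'$,
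$$\Delta_{q_s}(z)\ge\frac\delta d\sum_{i:\,\widehat s_i\ne s_i}(\alpha_i-\beta_i)-\frac\delta{256}\ge\delta\Big(\frac e{32}-\frac1{256}\Big).$$
Condition 3 holds with $\Psi(1/4)=1/256$. Lemma B.1 gives $\mathcal M_n\gtrsim\min\{1,\sqrt{m\log m}\,\varepsilon_n\}$, which completes the proof of Thm. 3.4. ∎
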